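# Drift estimation and forecasting without mixing: a time-uniform stability bound with sharp exponent

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $X$ be a uniformly elliptic diffusion on the $d$-dimensional torus, with bounded drift, Lipschitz diffusion matrix and noise intensity $\varepsilon$. Its mixing time may be exponential in $1/\varepsilon$. We prove that changing the drift by $\delta$ in supremum norm changes the law of $X_s$ by at most $C\varepsilon^{-3d/2}\sqrt{\log(2/\varepsilon)}\,\delta$ in total variation, for all times $s$ and all starting points. Reversibility is not assumed. For any continuous time Markov chain on $N$ states, a relative error $\delta$ on the jump rates has an effect at most $CN^{3/2}\sqrt{\log 2N}\,\delta$. The exponents $3d/2$ and $3/2$ are optimal.

For a Hölder drift and a known diffusion matrix, we deduce that the diffusion fitted to one path of length $t$ gives correct forecasts, on average along the path, up to the horizon $t$ multiplied by a power of $\varepsilon$. Polynomially many short paths with uniform starting points suffice for all horizons.

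**Key words:** diffusion process, drift estimation, regeneration method, perturbation of Markov semigroups, metastability, forecasting.

## 1 Introduction

Let $X$ be the diffusion on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ defined by
$$dX_s=b(X_s)\,ds+\sqrt\varepsilon\,\sigma(X_s)\,dW_s,\qquad X_0=x, \tag{1.1}$$
where $b$ is bounded and unknown, $\sigma\sigma^*$ is known, Lipschitz and uniformly elliptic, and $0<\varepsilon\le1$. An estimator of $b$ is usually computed in order to be put back into (1.1). We ask how accurate it must be for the fitted equation to give the right law of $X_s$ at every time $s$, out of equilibrium.

Nonparametric drift estimation is treated, among others, by Spokoiny (2000), Dalalyan (2005), Comte et al. (2007) and Nickl and Ray (2020). Our starting point is the work of Löcherbach, Loukianova and Loukianov (2011) on scalar diffusions. They use regeneration to obtain non-asymptotic risk bounds with neither stationarity nor a spectral gap. Their bounds require $t\ge4/p_0^2$, where $p_0$ is a lower bound for the invariant density, and their Remark 9.1 reports that estimation fails where $p_0$ nearly vanishes. When the noise is small, $p_0$ can be of order $e^{-c/\varepsilon}$. The drift is then poorly known on the barriers between wells, and these barriers govern the long-term behaviour.

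The usual ways of passing from the drift to the law are of little help in this regime. Girsanov's theorem turns a drift error $\delta$ into an error $C\delta\sqrt{s/\varepsilon}$, which grows with $s$. Bounds that are uniform in $s$ multiply $\delta$ by a mixing time; see Mitrophanov (2003), Rudolf and Schweizer (2018), and the references in Birrell (2026).

For chains on $N$ states, O'Cinneide (1993) found an estimate of another kind. A relative error $\delta$ on the transitions changes the invariant law by $O(N\delta)$, however slowly the chain mixes. Thiede et al. (2015) refine this bound, and Solan (2003) has a similar one for discounted values. These results average over time. We know of no corresponding bound for the law of a general chain or diffusion at a fixed time.

Our first goal is to prove such a bound and to identify its exponent. For chains the constant is $N^{3/2}$, up to a factor $\sqrt{\log N}$. For (1.1) it is $\varepsilon^{-3d/2}$, up to powers of $\log(1/\varepsilon)$. The law at a fixed time is therefore strictly more fragile than the invariant law. The loss comes from cycles: a chain may keep its phase for $N$ turns, and a small error on the period accumulates over all of them.

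Our second goal is statistical. For a Hölder drift, a least squares estimator computed from one path of length $t$ gives forecasts that are valid, on average along the path, up to the horizon $t\varepsilon^{\kappa}$, for some $\kappa=\kappa(d,\alpha)$, where $\alpha$ is the Hölder exponent. The bound involves neither $p_0$ nor a mixing time. If $\sigma=I$ and $t=e^{c/\varepsilon}$ with $c$ small, no method reaches the horizon $t^\gamma$ with $\gamma>1$ over the whole Hölder class. If the process can be restarted from uniform points, an observation time polynomial in $1/\varepsilon$ is enough for all horizons.

The proof applies the splitting of Nummelin (1978) and Athreya and Ney (1978) in each of $N$ cells, and then a Plancherel estimate to the regeneration cycles. It also needs a resolvent form of the theorem of Dmitriev and Dynkin (1946), which confines the spectrum of a finite chain to a sector. We obtain this by adapting a martingale argument of Aldous and Shepp (1987).

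Section 2 fixes the framework. Section 3 states the stability theorems and section 4 derives their statistical consequences. Section 5 collects the probabilistic tools, and sections 6 to 8 prove the upper bounds. Section 9 gives the examples which show that the exponents are optimal.

## 2 Model assumptions

Functions on the torus are identified with periodic functions on $\mathbb R^d$. We write $\|\cdot\|$ for the supremum norm and for the associated operator norm, and $\|\nu-\nu'\|_{TV}=\sup_S|\nu(S)-\nu'(S)|$.

**Assumption 2.1**

1. The matrix $a=\sigma\sigma^*$ is $\Lambda$-Lipschitz, and $\Lambda^{-1}I\le a\le\Lambda I$.
2. The drift is measurable and $\|b\|\le B$.

Equation (1.1) then has a unique weak solution. Its transition kernel is denoted by $P^b_s(x,\cdot)$. For two drifts and the same $\sigma$ and $\varepsilon$, put
$$\mathsf d(b,b')=\sup_{s\ge0}\ \sup_{x}\ \|P_s^b(x,\cdot)-P_s^{b'}(x,\cdot)\|_{TV}.$$
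In section 4 the true drift belongs to the class $\mathcal H(\alpha,B)$, $0<\alpha\le1$, defined by $\|b\|\le B$ and $|b(x)-b(y)|\le B|x-y|^\alpha$.

Unless stated otherwise, $c$ and $C$ are positive constants depending only on $d$, $\Lambda$ and $B$.

### 2.1 Finite Markov chains

We treat in parallel two generators $Q=(q_{xy})$ and $Q'=(q'_{xy})$ on a set of $N$ states, such that
$$|q'_{xy}-q_{xy}|\le\delta\,q_{xy}\qquad\text{for all }x\ne y. \tag{2.1}$$
The rates may have arbitrary orders of magnitude, and the chains need not be irreducible or reversible. Put
$$\mathsf d(Q,Q')=\sup_{s\ge0}\max_x\|e^{sQ}(x,\cdot)-e^{sQ'}(x,\cdot)\|_{TV}.$$
For chains, $c$ and $C$ are absolute constants.

## 3 Stability, uniformly in time

**Theorem 3.1** *Under assumption 2.1 for $b$ and $b'$, for every $\varepsilon\in(0,1]$,*
$$\mathsf d(b,b')\le C\,\varepsilon^{-3d/2}\sqrt{\log(2/\varepsilon)}\ \|b-b'\|.$$

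**Theorem 3.2** *Under (2.1),*
$$\mathsf d(Q,Q')\le C\,N^{3/2}\sqrt{\log 2N}\ \delta .$$

**Theorem 3.3**

1. *For every large $N$ there are generators satisfying (2.1) with $\delta\le CN^{-3/2}$ and $\mathsf d(Q,Q')\ge1/2$.*
2. *Let $\sigma=I$ and $d\ge1$. For every small $\varepsilon$ there are measurable drifts bounded by $2$ such that*
$$\|b-b'\|\le C\varepsilon^{3d/2}\big(\log(1/\varepsilon)\big)^{3d/2-1}\qquad\text{and}\qquad\mathsf d(b,b')\ge1/2.$$

These theorems are proved in sections 8 and 9. We do not know the exact logarithmic factors.

**Remark 3.4** Making a set of states absorbing preserves (2.1). Theorem 3.2 therefore also bounds the uniform distance between the distribution functions of any hitting time under $Q$ and $Q'$.

## 4 Drift estimation and forecasting

We use the least squares contrast of Löcherbach et al. (2011), with a resolution that depends on the location. For a half-open dyadic cube $I$ of side $2^{-l}$, $l\ge0$, put
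$$O_r(I)=\int_0^r1_I(X_u)\,du,\qquad \hat b_r(I)=\frac1{O_r(I)}\int_0^r1_I(X_u)\,dX_u .$$
Say that $I$ is *explored* at time $r$ if $O_r(I)\ge\varepsilon8^l$. To define $\hat b_r(y)$, take the smallest explored cube $I$ containing $y$ and project $\hat b_r(I)$ on the ball of radius $B$. If there is no such cube, put $\hat b_r(y)=0$. The estimator does not use $\alpha$.

A forecast is a family of probability measures $\hat P_{r,s}$ computed from $(X_u)_{u\le r}$. Its risk up to the horizon $H$ is an average along the path:
$$\mathcal R_{t,H}(\hat P,b)=\sup_xE_x\ \frac1t\int_0^t\sup_{s\le H}\|\hat P_{r,s}-P_s^b(X_r,\cdot)\|_{TV}\,dr .$$

**Theorem 4.1** *Grant assumption 2.1, let $b\in\mathcal H(\alpha,B)$ and put $\hat P_{r,s}=P_s^{\hat b_r}(X_r,\cdot)$. For all $\varepsilon\in(0,1]$ and all $t,H>0$,*
$$\mathcal R_{t,H}(\hat P,b)\le C\varepsilon^{-2d}\Big(\frac{1+H}t\Big)^{\alpha/(2d+4)} .$$

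**Proof** Let $\rho=((1+H)/t)^{1/(2d+4)}$. The claim is trivial if $\rho>\varepsilon$. Otherwise choose $l$ with $\rho/2<2^{-l}\le\rho$.

We have $\hat b_r(I)=\bar b+\sqrt\varepsilon M_r/O_r(I)$, where $\bar b$ is an average of $b$ over $I$. Each coordinate $M^i$ is a continuous martingale with bracket at most $\Lambda O_r(I)$. The exponential supermartingale gives
$$P_x\big(\exists r:\ O_r(I)\ge v,\ |M^i_r|\ge yO_r(I)\big)\le2e^{-y^2v/(2\Lambda)}.$$
For a cube of level $k$, take $v=\varepsilon8^k$ and $y=2^{-k}/\sqrt\varepsilon$, and sum over all cubes of all levels $k\ge l$. Outside an event of probability $C2^{-l}$, we get
$$|\hat b_r-b|\le C2^{-l\alpha}\quad\text{outside }U_r,\ \text{for all }r, \tag{4.1}$$
where $U_r$ is the union of the cubes of level $l$ that are not explored at time $r$.

Let $\tilde b$ be equal to $\hat b_r$ on $U_r$ and to $b$ elsewhere. Theorem 3.1 applies to the pair $(\hat b_r,\tilde b)$. The diffusions with drifts $\tilde b$ and $b$ have the same law until they hit $\bar U_r$. Let $\pi_I(y)$ be the probability that the true diffusion, started at $y$, hits $\bar I$ by time $H$. Under (4.1), the loss at time $r$ is at most
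$$C\varepsilon^{-2d}2^{-l\alpha}+\sum_{I\subset U_r}\pi_I(X_r), \tag{4.2}$$
where the sum runs over cubes of level $l$.

We bound the sum by a missing mass argument, in the spirit of Good (1953). Since $2^{-l}\le\varepsilon$, lemma 5.1(i) below gives, after rescaling,
$$E_yO_\varepsilon(I)\ge c\,\varepsilon^{1-d}2^{-dl}\qquad\text{if }\operatorname{dist}(y,I)\le\varepsilon. \tag{4.3}$$
The strong Markov property then yields $\pi_I(y)\le C\varepsilon^{-1}2^{dl}E_y[O_{H+\varepsilon}(I)\wedge\varepsilon]$. Put $\bar O_r=O_r(I)\wedge\varepsilon(8^l+1)$. If $I\subset U_r$, then
$$(O_{r+H+\varepsilon}(I)-O_r(I))\wedge\varepsilon\le\bar O_{r+H+\varepsilon}-\bar O_r .$$
The right-hand side is nonnegative, and its integral over $r\ge0$ is at most $(H+\varepsilon)\varepsilon(8^l+1)$. Hence
$$E_x\int_0^t1_{\{I\subset U_r\}}\pi_I(X_r)\,dr\le C2^{(d+3)l}(1+H).$$
There are $2^{dl}$ cubes of level $l$. By (4.2), the risk is at most $C\varepsilon^{-2d}2^{-l\alpha}+C2^{(2d+3)l}(1+H)/t$, which proves the theorem. ∎

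For $t=e^{c/\varepsilon}$, the risk thus tends to zero at every horizon $H=t^\gamma$ with $\gamma<1$. By comparison, Girsanov's theorem combined with the classical rate for the drift only reaches $\gamma<2\alpha/(2\alpha+d)$. The value $\gamma=1$ is critical.

**Theorem 4.2** *Let $\sigma=I$. There is $c_0=c_0(B)>0$ such that, for $0<c<c_0$, $\gamma>1$, $t=e^{c/\varepsilon}$ and $H=t^\gamma$,*
$$\liminf_{\varepsilon\to0}\ \inf_{\hat P}\ \sup_{b\in\mathcal H(\alpha,B)}\mathcal R_{t,H}(\hat P,b)\ge1/2 .$$

**Proof** We may suppose that $\gamma\le2$. Put $2\Delta=c(1+\gamma)/2$ and $\psi(y)=\cos^2(4\pi y)1_{\{|y|\le1/8\}}$, extended periodically. Define
$$V_\pm(x)=-\Delta\psi(x_1)-3\Delta\psi(x_1\mp1/3),\qquad b_\pm=-\nabla V_\pm .$$
Both drifts belong to $\mathcal H(\alpha,B)$ if $c$ is small. Only the first coordinate matters. Let $L$ be its generator and $V$ its potential.

Consider one of the wells. Let $\Delta'$ be its depth, $y$ the position relative to its bottom, and $U=\Delta'\sin^2(4\pi y)$. For $0<\kappa<1$, the function $F=e^{2\kappa U/\varepsilon}$ satisfies
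$$LF=\kappa F\big(U''-2(1-\kappa)U'^2/\varepsilon\big).$$
This is bounded above uniformly in $\varepsilon$, because $U''\le0$ for $1/16\le|y|\le1/8$, and $U'^2/U$ is bounded below for $|y|\le1/16$. Starting from the bottom, the probability of leaving the well by time $s$ is therefore $O((1+s)e^{-2\kappa\Delta'/\varepsilon})$.

Next cut the circle at the bottom of the deep well, and choose $y^*$ with $V(y^*)=0$. The function $g$ defined by
$$g'(y)=-\frac2\varepsilon\int_{y^*}^ye^{2(V(y)-V(z))/\varepsilon}dz$$
solves $Lg=-1$. Its oscillation is at most $2\varepsilon^{-1}e^{2\Delta/\varepsilon}$. This bounds the mean hitting time of the bottom of the deep well, from any point.

Now $c<2\Delta<c\gamma<6\Delta$. Started at $0$, the path stays in the shallow well up to time $t$ with probability tending to one. So the laws of the observations under $b_+$ and $b_-$ are at distance $o(1)$. On the other hand, uniformly in $y$, the measure $P_H^{b_\pm}(y,\cdot)$ gives mass $1-o(1)$ to its own deep well. These two wells are disjoint, so the sum of the two risks is at least $1-o(1)$. ∎

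At a horizon shorter than the record, one could also try to forecast by copying past stretches of the path. Theorem 4.1 says that a single fitted equation serves for all these horizons. In the next theorem the data contain no long stretch at all.

**Theorem 4.3** *Grant assumption 2.1 and let $b\in\mathcal H(\alpha,B)$. Observe $n$ independent paths of duration $\varepsilon$, with uniformly distributed starting points. Define $\hat b$ as above, summing the integrals over the $n$ paths. Then*
$$E\,\mathsf d(\hat b,b)\le C\varepsilon^{-2d}n^{-\alpha/(d+4)}.$$

**Proof** Let $\rho=n^{-1/(d+4)}$. We may suppose that $\rho\le\varepsilon$, and we choose $l$ with $\rho/2<2^{-l}\le\rho$. Running the paths one after the other shows that (4.1) still holds outside an event of probability $C2^{-l}$.

For a cube $I$ of level $l$, the variable $O(I)/\varepsilon$ is a sum of $n$ independent terms in $[0,1]$. By (4.3), each has mean at least $c2^{-dl}$. So $I$ is unexplored with probability at most
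$$e^{8^l}Ee^{-O(I)/\varepsilon}\le\exp(8^l-c\,16^l).$$
Hence $\|\hat b-b\|\le C2^{-l\alpha}$ outside an event of probability $C2^{-l}$, and theorem 3.1 concludes. ∎

We have not tried to optimize the exponents in theorems 4.1 and 4.3.

## 5 Probabilistic tools

From now on, diffusions and chains are treated together.

*Diffusions.* We may suppose that $b$ and $b'$ are smooth. Indeed, mollification does not increase $\|b\|$, $\|b'\|$ or $\delta:=\|b-b'\|$, and by Girsanov's theorem the laws at any fixed time converge in total variation.

Replace $X_s$ by $X_{\varepsilon s}/\varepsilon$. The state space becomes a torus $E$ of side $R=1/\varepsilon$. The generator becomes $\frac12\sum a_{ik}\partial_{ik}+b\cdot\nabla$, and its coefficients still satisfy assumption 2.1.

Cut $E$ into $N=\lceil R\rceil^d$ congruent cubes $E_j$, whose side lies in $[1/2,1]$. Let $E_j^*\subset\mathbb R^d$ be the closed cube of side $3$ with the same centre as $E_j$. Let $F_j$ be its image in $E$, and $\nu_j$ the image of its uniform law. Put $|u|_j=\sup_{\bar E_j}|\nabla u|$.

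*Chains.* We may suppose that $\delta\le1/2$. We may also suppose that all rates are positive, by adding the same small number to all off-diagonal entries of $Q$ and $Q'$ and passing to the limit. Rescale time so that the total rate out of each state is at most $1/2$ for both chains. Put $E_j=\{j\}$ and $|u|_j=\sum_{k\neq j}q_{jk}|u(k)-u(j)|$.

In both cases, call the two generators $L_0$ and $L_0+A$. They act on complex continuous functions and have the same domain. For diffusions, this domain is contained in $W^{2,p}$ for every $p<\infty$. Moreover,
$$|Au|\le\delta|u|_j\quad\text{on }E_j. \tag{5.1}$$
Until section 8, $L$ denotes any one of the generators $L_0+\theta A$, $0\le\theta\le1$. We write $X$ for its process, $P_s$ for its semigroup and $G_\lambda=(\lambda-L)^{-1}$ for its resolvent. No constant depends on $\theta$. For chains, $\nu_j$ is the $j$-th row of $I+L$.

### 5.1 Local estimates

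**Lemma 5.1** *In the diffusion case there is $\omega_0=\omega_0(d,\Lambda,B)\ge1$ such that the following holds.*

*(i) On $\mathbb R^d$, the transition density satisfies $p_s(x,y)\ge c$ for $1/2\le s\le1$ and $|x-y|\le3\sqrt d$. This does not require a smooth drift.*

*(ii) For real $\xi$ with $|\xi|\ge\omega_0$, we have $|\xi|\,\|u\|\le C\|(i\xi-L)u\|$.*

*(iii) For $|\lambda|\le\omega_0$ and any $z\in\mathbb C$,*
$$|u|_j\le C\Big(\int_{E_j^*}|u-z|+\|(\lambda-L)u\|+|\lambda z|\Big).$$

**Proof** These are classical estimates. Since $a$ is Lipschitz, $L$ can be written in divergence form with a bounded drift. Then (i) is the Gaussian lower bound of Aronson (1968).

Let $L^{(2)}$ be the second order part of $L$. By Stewart (1974), see also Lunardi (1995, section 3.1), there is $\lambda_0=\lambda_0(d,\Lambda)$ such that
$$|\lambda|\,\|u\|+|\lambda|^{1/2}\|\nabla u\|\le C\|(\lambda-L^{(2)})u\|\qquad\text{for }\operatorname{Re}\lambda\ge\lambda_0.$$
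Take $\lambda=\lambda_0+i\xi$. For large $|\xi|$, the terms $\lambda_0u$ and $b\cdot\nabla u$ are absorbed by the left-hand side. This gives (ii).

Finally, (iii) is the interior gradient estimate applied to $u-z$. It follows from the interior $W^{2,p}$ estimate with $p>d$ (Gilbarg and Trudinger 2001, theorem 9.11), Sobolev's embedding, and the usual interpolation that replaces the $L^p$ norm of $u-z$ by its $L^1$ norm. ∎

In both models, for $\operatorname{Re}\lambda>0$, $|\lambda|\le1$, $u=G_\lambda f$ and $z=\nu_j(u)$, we have
$$|u|_j\le C\big(\nu_j(|u-z|)+\|f\|+|\lambda z|\big). \tag{5.2}$$
For diffusions this is (iii). For chains, the rates of $L$ are at least half those of $Q$, so $|u|_j\le2\nu_j(|u-z|)+2|z-u(j)|$. Also $z-u(j)=Lu(j)$, which gives $(1+\lambda)(z-u(j))=\lambda z-f(j)$, and (5.2) follows.

### 5.2 Regeneration

**Lemma 5.2** *For each $j$ there is a finite randomized stopping time $\tau$ such that, under every $P_x$, the variable $X_\tau$ has law $\nu=\nu_j$ and is independent of $\tau$. Moreover,*
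$$\sup_xE_x\int_0^\tau1_{E_j}(X_r)\,dr\le C,\qquad P_\nu(1\le\tau\le2)\ge c. \tag{5.3}$$

**Proof** For diffusions, lemma 5.1(i) gives $P_1(x,\cdot)\ge\kappa\nu$ for $x\in F_j$, with $\kappa=\kappa(d,\Lambda,B)>0$. Let $S_1$ be the hitting time of $F_j$, and $S_{k+1}$ the first time from $S_k+1$ on at which $X$ is in $F_j$. At time $S_k+1$, declare a success with probability
$$\kappa\,\frac{d\nu}{dP_1(X_{S_k},\cdot)}(X_{S_k+1}).$$
Let $\tau$ be the time of the first success. Given the past at $S_k$, a success has probability $\kappa$, and the position upon success has law $\nu$. The time spent in $F_j$ before $\tau$ is at most the number of trials, whose mean is $1/\kappa$. Finally $P_\nu(\tau=1)=\kappa$.

For chains, let $X$ move according to $I+L$ at the rings of a Poisson clock of rate one. Let $\tau$ be the first ring that finds $X$ at $j$. The time spent at $j$ before $\tau$ has mean one, and $\nu(\{j\})\ge1/2$. ∎

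Fix $j$. For $\operatorname{Re}\lambda>0$ and real $\mu>0$, put
$$\phi(\lambda)=E_\nu e^{-\lambda\tau},\qquad p(\mu)=1-\phi(\mu).$$
The function $p$ is increasing, and $p(\mu)/\mu$ is decreasing. By (5.3), $p(\mu)/\mu\ge c$ for $\mu\le1$.

For bounded measurable $f$, write $u=G_\lambda f$, $z=\nu(u)$, and
$$Z=\int_0^\tau e^{-\lambda r}f(X_r)\,dr,\qquad Y=Z-z(1-e^{-\lambda\tau}).$$
The strong Markov property at $\tau$ gives $u(x)-z=E_xY$. Consequently,
$$E_\nu Y=0,\qquad z(1-\phi(\lambda))=E_\nu Z,\qquad \nu(|u-z|)\le E_\nu|Y|. \tag{5.4}$$
Together with (5.3) and $|1-\phi|\le2$, this yields
$$\|G_\lambda f\|\le\frac C{|1-\phi(\lambda)|}\qquad\text{if }|f|\le1_{E_j}. \tag{5.5}$$

**Lemma 5.3** *For all real $\mu>0$, $\|G_\mu AG_\mu\|\le CN\delta/\mu$.*

**Proof** Let $\|f\|\le1$ and $\lambda=\mu\le1$. Then $|z|\le1/\mu$ and $|Y|\le2(1-e^{-\mu\tau})/\mu$. By (5.2) and (5.4), $|G_\mu f|_j\le Cp(\mu)/\mu$. By (5.1) and (5.5), each cell contributes at most $C\delta/\mu$.

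The same estimate gives $\|AG_1\|\le C\delta$. For $\mu>1$, the identity $G_\mu=G_1(I+(1-\mu)G_\mu)$ then shows that $\|AG_\mu\|\le C\delta$. Since $\|G_\mu\|\le1/\mu$, the lemma follows. ∎

This lemma controls the law at an independent exponential time, with a constant of order $N$. Fixed times require complex values of $\lambda$.

## 6 Control of the resolvent

**Proposition 6.1** *There is a constant $K\ge1$, with the same dependence as $C$, such that for all real $\xi\ne0$ the resolvent $G_{i\xi}$ exists and $\|G_{i\xi}\|\le KN/|\xi|$.*

**Proof** It is enough to prove that $|\xi|\,\|u\|\le KN\|f\|$, where $f=(i\xi-L)u$. Indeed, this bounds $G_\lambda$ as $\lambda\to i\xi$ from the right half-plane, so that $i\xi$ is not in the spectrum.

Normalize $u$ so that $\|u\|=u(x_0)=1$, and start the process at $x_0$. Put $T=\pi/|\xi|$ and $\eta=T\|f\|$. We must show that $\eta\ge c/N$, and we may suppose that $\eta\le1$.

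Dynkin's formula gives $|Ee^{-i\xi T}u(X_T)-1|\le\eta$. Since $e^{-i\xi T}=-1$,
$$E|u(X_T)-u(X_0)|^2\ge(2-\eta)^2\ge1. \tag{6.1}$$
Let $\Gamma=L|u|^2-2\operatorname{Re}(\bar uLu)$. The term containing $i\xi$ has zero real part, so $\Gamma=L|u|^2+2\operatorname{Re}(\bar uf)$. Since $|u|$ is maximal at $x_0$,
$$E\int_0^{T'}\Gamma(X_r)\,dr\le2T'\|f\|\qquad\text{for all }T'>0. \tag{6.2}$$

*Chains.* The left side of (6.2) is the expected sum of the squared moduli of the jumps of $u(X)$. After erasing loops, fewer than $N$ of these jumps lead from $X_0$ to $X_T$. The Cauchy–Schwarz inequality, (6.1) and (6.2) give $1\le2N\eta$.

*Diffusions.* By lemma 5.1(ii), we may suppose that $|\xi|\le\omega_0$. Here $\Gamma\ge|\nabla u|^2/\Lambda$.

Take a translate $\chi$ of a fixed smooth function of integral one, supported in $E_j^*$, and put $z=\int\chi u$. Poincaré's inequality gives $\int_{E_j^*}|u-z|\le C\|\nabla u\|_{L^2(E_j^*)}$. An integration by parts in $i\xi z=\int\chi(f+Lu)$ gives $|\xi z|\le C(\|f\|+\|\nabla u\|_{L^2(E_j^*)})$. So lemma 5.1(iii) yields
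$$|u|_j^2\le C\int_{E_j^*}|\nabla u|^2+C\|f\|^2. \tag{6.3}$$

Let $T_j$ be the hitting time of $\bar E_j$. The path is connected, so $X_0$ and $X_T$ are joined by a chain of distinct closed cells that it has visited, with consecutive cells intersecting. Therefore
$$|u(X_T)-u(X_0)|^2\le dN\sum_j1_{\{T_j\le T\}}|u|_j^2 .$$
By lemma 5.1(i) and the strong Markov property at $T_j$,
$$P(T_j\le T)\int_{E_j^*}|\nabla u|^2\le C\,E\int_0^{T+1}(1_{F_j}\Gamma)(X_r)\,dr .$$
Each point belongs to at most $C$ of the sets $F_j$. Combining these inequalities with (6.1)–(6.3), and using $T\ge\pi/\omega_0$, we obtain
$$1\le CN(T+1)\|f\|+CN^2\|f\|^2\le C(N\eta+N^2\eta^2).$$
Hence $\eta\ge c/N$. ∎

**Corollary 6.2** *On the sector $\Sigma=\{\lambda\ne0:\operatorname{Re}\lambda\ge-|\operatorname{Im}\lambda|/(2KN)\}$, the resolvent exists and*
$$\|G_\lambda AG_\lambda\|\le CN^3\delta/|\lambda|.$$

**Proof** If $|\operatorname{Re}\lambda|\le|\operatorname{Im}\lambda|/(2KN)$, expand $G_\lambda$ in a Neumann series around $i\operatorname{Im}\lambda$. Elsewhere in $\Sigma$, use $\|G_\lambda\|\le1/\operatorname{Re}\lambda$. In both cases $\|G_\lambda\|\le CN/|\lambda|$.

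Thus $J=I+(|\lambda|-\lambda)G_\lambda$ has norm at most $CN$. Since $G_\lambda=JG_{|\lambda|}=G_{|\lambda|}J$, lemma 5.3 gives the claim. ∎

## 7 Control of the low frequencies

The resolvent can be large near the frequency of a cycle. The next proposition shows that much less is lost after integrating over frequencies. It is the source of the exponent $3/2$.

**Proposition 7.1** *Let $0<\beta\le\omega\le1/12$, $\|f\|\le1$ and $x\in E$. With $\lambda=\beta+i\xi$,*
$$\int_{-2\omega}^{2\omega}|G_\lambda AG_\lambda f(x)|\,d\xi\le CN\delta\sqrt{\omega/\beta}.$$

**Proof** Fix a cell and use the notation of section 5.2. By (5.1) and (5.5), this cell contributes at most $C\delta|G_\lambda f|_j/|1-\phi(\lambda)|$ to the integrand. By the Cauchy–Schwarz inequality, it suffices to prove
$$\int_{-2\omega}^{2\omega}\frac{d\xi}{|1-\phi(\lambda)|^2}\le\frac{C\omega}{p(\beta)p(\omega)} \tag{7.1}$$
and
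$$\int_{-2\omega}^{2\omega}|G_\lambda f|_j^2\,d\xi\le\frac{Cp(\beta)p(\omega)}\beta. \tag{7.2}$$
The law of $\tau$ cancels from the product of these two bounds. This is why no moment of the regeneration time is needed.

*Proof of (7.1).* We have $\operatorname{Re}(1-\phi(\lambda))\ge p(\beta)$, and hence
$$|1-\phi|^{-2}\le p(\beta)^{-1}\operatorname{Re}(1-\phi)^{-1}.$$
The function $\operatorname{Re}(1-\phi)^{-1}$ is positive, bounded and harmonic on $\operatorname{Re}\lambda\ge\beta$. Poisson's formula gives
$$\frac1\pi\int_{\mathbb R}\frac\omega{\omega^2+\xi^2}\operatorname{Re}\frac1{1-\phi(\beta+i\xi)}\,d\xi=\frac1{p(\beta+\omega)}\le\frac1{p(\omega)}.$$
Restricting the integral to $|\xi|\le2\omega$ proves (7.1).

*Proof of (7.2).* Separate the short cycles from the long ones by putting
$$m=E_\nu\big[\tau;\ \tau\le1/(6\omega)\big],\qquad \ell=E_\nu\big[|Y|;\ \tau>1/(6\omega)\big].$$
Since $1/(6\omega)\ge2$, (5.3) gives $m\ge c$. On a short cycle $|\lambda\tau|\le1/2$, so that $|1-e^{-\lambda\tau}-\lambda\tau|\le|\lambda\tau|/4$ and
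$$|Y+\lambda z\tau|\le\tau+|\lambda z|\tau/4 .$$
Thus the terms $\lambda z\tau$ of the short cycles all point in the same direction. Since $E_\nu Y=0$, we get $|\lambda z|m\le m+|\lambda z|m/4+\ell$. It follows that
$$|\lambda z|\,m\le\tfrac43(m+\ell),\qquad E_\nu|Y|\le3(m+\ell).$$
By (5.2), (5.4) and $m\ge c$, we obtain $|G_\lambda f|_j\le C(m+\ell)$. Moreover, $m\le Cp(\omega)/\omega$ and $P_\nu(\tau>1/(6\omega))\le Cp(\omega)$. Hence
$$|G_\lambda f|_j^2\le C\,p(\omega)^2/\omega^2+C\,p(\omega)E_\nu|Y|^2. \tag{7.3}$$

For $|w|\le1$ we have $|1-w|^2\le2\operatorname{Re}(1-w)$. Using (5.4),
$$E_\nu|Y|^2\le2E_\nu|Z|^2+4|z|^2\operatorname{Re}(1-\phi)=2E_\nu|Z|^2+4\operatorname{Re}(\bar z\,E_\nu Z).$$
As functions of $\xi$, the quantities $Z$ and $z$ are the Fourier transforms of
$$e^{-\beta r}f(X_r)1_{\{0<r<\tau\}}\qquad\text{and}\qquad e^{-\beta r}\nu(P_rf)1_{\{r>0\}}.$$
Both $f$ and $\nu(P_rf)$ are bounded by one. Plancherel's identity therefore gives
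$$\int_{\mathbb R}E_\nu|Y|^2d\xi\le12\pi\,E_\nu\int_0^\tau e^{-2\beta r}dr\le12\pi\,p(\beta)/\beta .$$
Integrating (7.3), and using $p(\omega)/\omega\le p(\beta)/\beta$, proves (7.2). ∎

## 8 Proof of theorems 3.1 and 3.2

Fix $x$, a continuous $f$ with $\|f\|\le1$, and $s>0$. Let $\varphi(r)$ be the difference between the values of $E_xf(X_r)$ under $L_0+A$ and under $L_0$. We must show that
$$|\varphi(s)|\le CN^{3/2}\sqrt{\log2N}\,\delta. \tag{8.1}$$
Put
$$k=\lceil3\log2N\rceil,\qquad\beta=1/s,\qquad\omega=8eKNk/s .$$
If $\omega>1/12$, then $s\le CN\log2N$. In that case (8.1) follows from $|\varphi(s)|\le C\delta\sqrt s$ for diffusions (Girsanov and Pinsker), and from $|\varphi(s)|\le\delta s$ for chains (Duhamel). Suppose from now on that $\omega\le1/12$.

Write $G^\theta_\lambda$ for the resolvent of $L_0+\theta A$. By the second resolvent identity, its derivative in $\theta$ is $G_\lambda^\theta AG_\lambda^\theta$. The Laplace transform of $\varphi$ is therefore
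$$\hat\varphi(\lambda)=\int_0^1G_\lambda^\theta AG_\lambda^\theta f(x)\,d\theta .$$
By corollary 6.2, it extends holomorphically to the interior of $\Sigma$, where it is bounded by $CN^3\delta/|\lambda|$. Put $g(\xi)=\hat\varphi(\beta+i\xi)$. Cauchy's estimate on the disc of radius $|\xi|/(4KN)$ gives
$$|g^{(n)}(\xi)|\le\frac{CN^3\delta}{|\xi|}\Big(\frac{4KNk}{|\xi|}\Big)^n,\qquad0\le n\le k,\quad|\xi|\ge\omega. \tag{8.2}$$

We use a standard cutoff (Hörmander 1983, chapter 1). Let $\chi$ be the convolution of $1_{[-3/2,3/2]}$ with $k$ copies of the uniform density on $[-1/(2k),1/(2k)]$. It equals one on $[-1,1]$, vanishes outside $[-2,2]$, and satisfies $|\chi^{(n)}|\le(2k)^n$ for $n\le k$. Its Fourier transform is integrable. Since $\varphi$ is bounded and continuous,
$$e^{-1}\varphi(s)=\lim_{\Omega\to\infty}\frac1{2\pi}\int e^{i\xi s}g(\xi)\chi(\xi/\Omega)\,d\xi .$$

Write $\chi(\xi/\Omega)=\chi(\xi/\omega)+\zeta(\xi)$. By proposition 7.1, the first term contributes at most
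$$CN\delta\sqrt{\omega s}\le CN^{3/2}\sqrt k\,\delta .$$
The function $\zeta$ has compact support in $\{|\xi|\ge\omega\}$, and $|\zeta^{(n)}(\xi)|\le2(4k/|\xi|)^n$ for $n\le k$. By (8.2) and Leibniz's rule,
$$|(g\zeta)^{(k)}(\xi)|\le\frac{CN^3\delta}{|\xi|}\Big(\frac{8KNk}{|\xi|}\Big)^k .$$
After $k$ integrations by parts, the second term contributes at most
$$CN^3\delta\Big(\frac{8KNk}{\omega s}\Big)^k=CN^3e^{-k}\delta\le C\delta .$$
This proves (8.1), and hence theorem 3.2. For diffusions $N\le(2/\varepsilon)^d$, which gives theorem 3.1. ∎

## 9 Examples

We prove theorem 3.3. Each example is a cycle made of two parts. A *clock* of $n$ comparable steps has relative variance of order $1/n$, so the phase survives for about $n$ turns. A *gate* takes a fraction $n^{-1/2}$ of the period, and its duration is very sensitive to the perturbation.

Below, $\eta>0$ is a small absolute constant, $k=\lfloor\eta n\rfloor$, and $n$ is large.

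### 9.1 A finite chain

Let $n$ be even, and take the states $c_1,\dots,c_n,g_0,\dots,g_{n-1}$. Adding isolated states covers the other values of $N$. With $c_{n+1}=g_0$, $g_n=c_1$ and $\kappa=(2^n-1)/\sqrt n$, the rates are:

- $1$ from $c_i$ to $c_{i+1}$;
- $\kappa/(1+\delta)$ from $g_i$ to $g_{i+1}$;
- $\kappa$ from $g_i$ to $g_0$, for $1\le i<n$.

Call this generator $Q'$, and let $Q$ correspond to $\delta=0$. Then (2.1) holds.

The mean time $a_i$ needed to go from $g_0$ to $g_i$ satisfies $a_{i+1}=(2+\delta)a_i+(1+\delta)/\kappa$. The mean duration of the gate is therefore
$$a(\delta)=\big((2+\delta)^n-1\big)/\kappa,\qquad a(0)=\sqrt n,\qquad a(\delta)-a(0)\ge n^{3/2}\delta/2 .$$
Choose $\delta$ such that $k(a(\delta)-a(0))=n/2$. Then $\delta\le1/(k\sqrt n)\le CN^{-3/2}$, and $a(\delta)\le2\sqrt n$.

The mean exit time from the gate is largest from $g_0$. By Kac's moment formula, the duration of the gate has second moment at most $2a(\delta)^2\le8n$. So one turn has variance at most $9n$, for both chains.

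Start at $c_1$, and put $s=k(n+\sqrt n)+n/4$ and $S=\{c_1,\dots,c_{n/2}\}$.

- Under $Q$, the $k$-th return to $c_1$ has mean $s-n/4$, and the next exit from $S$ has mean $s+n/4$.
- Under $Q'$, the $k$-th return has mean $s+n/4$, and the preceding exit from $S$ has mean at most $s-n/4$.

These four times have variance at most $9n(k+1)$. Chebyshev's inequality gives $e^{sQ}(c_1,S)\ge1-C\eta$ and $e^{sQ'}(c_1,S)\le C\eta$, with $C$ independent of $\eta$. This proves part 1. ∎

### 9.2 A diffusion on a circle

Consider $dX=b(X)ds+dW$ on a circle of large length $\mathsf L$. Put
$$n=\lfloor\mathsf L/(10\log\mathsf L)\rfloor,\qquad\vartheta=e^{2h}=\mathsf L^2/\sqrt n,\qquad\ell=\mathsf L-(3n+2)h .$$
Then $\vartheta\ge\mathsf L^{3/2}$ and $\ell\ge\mathsf L/2$. For $0\le\delta\le1/\mathsf L$, define $b_\delta$ over one period as follows:

- it equals $-\delta$ on the gate $[0,\ell)$;
- it equals $+1$ on the next stretch, of length $2h$;
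- then come $n$ blocks, each made of a stretch of length $h$ with drift $-1$ and a stretch of length $2h$ with drift $+1$.

Let $w=w_\delta$ and $v=v_\delta$ be the positive periodic solutions of
$$\tfrac12w'+b_\delta w=1,\qquad\tfrac12v'+b_\delta v=w^2 .$$
They exist because $b_\delta$ has positive mean. For instance, $w(y)=2\int_{-\infty}^y\exp(-2\int_z^yb_\delta)\,dz$.

Let $w_*$ and $v_*$ be their largest values at the right ends of the stretches of drift $+1$. Write $u$ for the distance from the left end of the current stretch. Solving the equation for $w$ gives $w\le(w_*+1)e^{2u}$ where the drift is $-1$, and $w\le e^2(w_*+2u)$ on the gate. A stretch of drift $+1$ multiplies $w-1$ by $\vartheta^{-2}$. Hence $w_*\le2$, and $w\le1+C\vartheta e^{-2u}$ on those stretches.

The equation for $v$ now gives:

- $v\le v_*e^{2u}+9e^{4u}$ where the drift is $-1$;
- $v\le C(v_*+\mathsf L^3)$ on the gate;
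- $v\le C+C(v_*\vartheta+\vartheta^2)e^{-2u}$ where the drift is $+1$.

So $v_*\le C+Cv_*/\vartheta$, and $v_*\le C$. We also have $w\ge e^{2u}-1$ where the drift is $-1$. Integrating over one period,
$$m_\delta:=\int_0^{\mathsf L}w\asymp n\vartheta,\qquad\bar v_\delta:=\int_0^{\mathsf L}v\le C(\mathsf L^4+n\vartheta^2)\le Cm_\delta^2/n. \tag{9.1}$$

We have $w_\delta\ge w_0$ everywhere, and $w_\delta(y)\ge w_0(y)+2\delta y^2$ on the gate. Thus $m_\delta-m_0\ge\delta\mathsf L^3/12$. By continuity we can choose $\delta$ such that
$$k(m_\delta-m_0)=m_0/2,\qquad\delta\le C\eta^{-1}\mathsf L^{-3/2}\sqrt{\log\mathsf L}. \tag{9.2}$$

Lift the process to $\mathbb R$ and start it at $0$. Put $\Phi_\delta(y)=\int_0^yw_\delta$ and $\Psi_\delta(y)=\int_0^yv_\delta$. The generator maps $\Phi_\delta$ to $1$ and $\Psi_\delta$ to $w_\delta^2$. By periodicity, $\Psi_\delta\le\bar v_\delta(1+\Phi_\delta/m_\delta)$. Itô's formula therefore gives, under the drift $b_\delta$,
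$$E(\Phi_\delta(X_s)-s)^2=E\int_0^sw_\delta^2(X_r)\,dr=E\Psi_\delta(X_s)\le\bar v_\delta(1+s/m_\delta).$$
The same holds with $0$ in place of $\delta$.

Take $s=km_\delta=(k+\frac12)m_0$, so that $s\le C\mathsf L^4$. By (9.1), under $b_0$ the variable $\Phi_0(X_s)/m_0$ is within $C\sqrt\eta$ of $k+\frac12$ in $L^2$. Under $b_\delta$, the variable $\Phi_\delta(X_s)/m_\delta$ is within $C\sqrt\eta$ of $k$. Moreover, $w_\delta\ge w_0$ and (9.2) give $|\Phi_\delta/m_\delta-\Phi_0/m_0|\le1/(2k)$.

The periodic function $\cos(2\pi\Phi_0/m_0)$ thus has expectation close to $-1$ under $b_0$ and close to $+1$ under $b_\delta$. For small $\eta$, the two laws of $X_s$ on the circle are at distance at least $3/4$. Taking $\mathsf L=1/\varepsilon$ and undoing the rescaling of section 5 proves part 2 for $d=1$.

### 9.3 Higher dimensions

Let $d\ge2$, and work on the rescaled torus of side $R=1/\varepsilon$. Put
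$$M=\lfloor R/(20d\log R)\rfloor,\qquad\mathbf e=(M^{d-1},\dots,M,1).$$
The line $\mathbb R\mathbf e$ projects onto a closed geodesic of length $\mathsf L=R|\mathbf e|\asymp R^d/(\log R)^{d-1}$.

The linear forms $x_i-Mx_{i+1}$ vanish at $\mathbf e$. At each point of $\mathbb Z^d\setminus\mathbb Z\mathbf e$, one of them is a nonzero integer. Distinct lifts of the geodesic are therefore at distance at least $R/\sqrt{1+M^2}$. It follows that the tube of radius $\varrho=R/(4M)\ge5d\log R$ around the geodesic is isometric to the product of a circle of length $\mathsf L$ and a ball.

In this tube, take the longitudinal drift $b_0$ or $b_\delta$ of section 9.2, and the transverse drift $-z/|z|$, where $z$ is the transverse coordinate. Outside the tube take the drift $0$.

The generator applied to $\exp\sqrt{1+|z|^2}$ is at most $C$ in the tube. Starting on the axis, the probability of leaving the tube by the time $s\le CR^{4d}$ is thus at most $C(1+s)e^{-\varrho}$, which tends to zero. Until that exit, the longitudinal coordinate is exactly the diffusion of section 9.2.

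The two laws at time $s$ are therefore at distance at least $1/2$ for large $R$. By (9.2), $\delta\le CR^{-3d/2}(\log R)^{3d/2-1}$. This completes the proof of theorem 3.3. ∎
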